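# Certifying Plans without Lipschitz Constants: A Dichotomy for Qualitative Declarations

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates for a fixed control sequence under model mismatch usually rest on a supplied Lipschitz constant, which finite data cannot confirm. We ask which qualitative statements about the model error can replace it. We consider all declarations that confine derivatives of the error to closed convex cones, together with a crude magnitude bound $R$, and prove a dichotomy. In the first case, observations of spacing $h$ around a query give a sound envelope of radius $O(\bar\sigma+\Lambda h+2^{-m}R)$. Here $\bar\sigma$ bounds the noise, the sampled neighborhood has radius of order $mh$, and $\Lambda$ is the true Lipschitz constant, which the certifier is not told. In the second case, the uncertainty at almost every query stays as large as the unused part of $R$, for every finite data set fitted strictly within its noise bounds. For sign conditions on directional derivatives, we decide the case by an exact algebraic test. The least number of signs that suffices for an error with $d$ arguments and $n$ components is $n+d-1$. We also classify all Jacobian cones invariant under orthogonal changes of frame, among which dissipativity cannot be weakened. The implied constants depend only on the declaration, but our general bounds on them are very large.

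## 1 Introduction

A control sequence designed on a nominal model must often be cleared for execution using only isolated transitions of the target system. Huang et al. (2026) show that no deterministic certifier can do this with a sound tube of finite width once the plan leaves the data, unless the model error is restricted. Their certifier, ForeReach, restricts it by a supplied matrix of Lipschitz constants. They also exhibit the risk: a bound that is too small by a factor of about 32 passes their consistency test and produces a false certificate.

The model errors in their two benchmarks have a further property. Drag dissipates energy, and understeer grows with speed and steering angle. Such statements contain no constant to underestimate. This suggests a question that their trilemma leaves open: *which constant-free declarations allow the data to certify a plan, and at what cost in width?*

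Coordinatewise monotonicity is one known answer, because it traps each value between two observations. It is far from the general answer. Some declarations place no restriction on any generic pair of points and still determine the error as accurately, up to a constant, as a known Lipschitz bound would. Others are arbitrarily close to dissipativity and leave the full uncertainty in place.

Assuming a crude bound on the magnitude of the error, we make the following contributions.

- We prove a dichotomy for all convex cones of derivatives. Either a sampling inequality holds for all sufficiently dense samples, or, under strictly satisfied noise bounds, finite data fail at every query outside finitely many hyperplanes.
- We decide the dichotomy exactly for sign conditions of any order and for frame-indifferent Jacobian cones. For general pointed Jacobian cones, we give a test that is sharp up to an arbitrarily small enlargement of the cone.
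- In the favorable case, we construct a sound certifier. Where the data surround the plan, its excess width is governed by the true Lipschitz constant, which it does not use.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $B(z,\rho)$ for a closed ball, and $\mathbb B$ for the open unit ball of $\mathbb R^d$. A set $S$ is *$h$-dense* in a set $A$ if every point of $A$ is within $h$ of a point of $S$. For a linear safety projection $P$, let $\operatorname{diam}_P(X)=\sup_{x,y\in X}|P(x-y)|$.

### 2.2 Problem Setup

**Dynamics and observations.** The state $x\in\mathbb R^n$ and input $u$ form a query $z=(x,u)$ in a bounded open certification domain $\Omega\subset\mathbb R^d$. The target system is
$$x_{t+1}=f_0(z_t)+r_\star(z_t),$$
where $f_0$ is known and continuous. At locations $z_1,\dots,z_N\in\Omega$ we observe residuals $\tilde r_i$ with $|\tilde r_i-r_\star(z_i)|\le\sigma$ componentwise. Put $\bar\sigma=|\sigma|$.

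**Qualitative declarations.** A *declaration* assigns to each order $q\ge1$ a closed convex cone $K_q$ of symmetric $q$-linear maps from $\mathbb R^d$ to $\mathbb R^n$. For an open set $U$, let
$$\mathcal F(U)=\{r\in C^\infty(U;\mathbb R^n): D^qr(z)\in K_q\text{ for all }q\ge1,\ z\in U\}.$$
The declaration is *first-order* if only $K=K_1$ is restrictive. Examples include monotonicity, dissipativity, convexity, independence of a coordinate, and sign conditions on the divergence.

The class $\mathcal F$ contains the constants. It is preserved by sums, nonnegative multiples, substitutions $z\mapsto z_0+\lambda z$ with $\lambda\ge0$, and averages of these operations. In particular, a declaration that admits a nonconstant map admits maps of arbitrarily large slope.

**Certification task and guarantees.** As in the bounded class of Huang et al., we assume a magnitude bound $R$. It may be very loose, and it is automatically available when the target and nominal successors lie in a known bounded set. The consistency class is
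$$\mathfrak C=\{r\in\mathcal F(\Omega): |r|\le R,\ |\tilde r_i-r(z_i)|\le\sigma\text{ componentwise for all }i\}.$$
Fix an initial set $X_0$ and a plan $(u_0,\dots,u_{T-1})$. A tube $(X_0,\dots,X_T)$ is *sound* if, for every $r\in\mathfrak C$ and $x_0\in X_0$, the slice $X_t$ contains the state at time $t$ whenever the preceding queries lie in $\Omega$.

## 3 Information Limits of Qualitative Declarations

The trilemma is proved with a compactly supported bump. Many declarations forbid all such bumps and are nevertheless useless. The general obstruction may extend along a hyperplane and need only be small elsewhere.

**Definition 1 (Spike).** A *spike* with normal $\xi\neq0$ and peak $b\ne0$ is a uniformly bounded sequence $s_k\in\mathcal F(\mathbb B)$ such that $s_k(0)\to b$ and $s_k\to0$ locally uniformly on $\mathbb B\setminus\xi^\perp$. A declaration without a spike is *spike-free*.

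A failure of certification could in principle concentrate on a curved or fractal set that depends on the samples. Averaging over parallelepipeds of increasing dimension shows that it can always be made flat. This gives our main result. Proofs are in the appendix.

**Theorem 1 (Dichotomy).** *Fix a declaration.*

**(A)** *If it is spike-free, there is a constant $C\ge1$, depending only on the declaration, with the following property. Whenever $r$ obeys the declaration near $B(z,2Ch)$ and $S\subseteq B(z,2Ch)$ is $h$-dense in $B(z,Ch)$,*
$$|r(z)|\le\max\Big\{\tfrac12\sup_{B(z,2Ch)}|r|,\ \ C\sup_S|r|\Big\}.\tag{1}$$

**(B)** *Otherwise, there are unit vectors $b,\xi$, depending only on the declaration, with the following property for every data set. Let $r_0\in\mathfrak C$ satisfy all noise bounds strictly, and let $|r_0|\le R-\Delta$ with $\Delta>0$. Suppose a rollout of $r_0$ from $X_0$ has a first time $\tau<T$ at which its query lies on none of the hyperplanes $z_i+\xi^\perp$, and that its queries through time $\tau$ lie in $\Omega$. Then every sound tube satisfies*
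$$\operatorname{diam}_P(X_{\tau+1})\ge\Delta|Pb|.$$
*For a first-order declaration, the bound doubles.*

Section 4 turns (1) into a certifier. To interpret (B), take a first-order declaration, positive noise bounds, and observed residuals that are all zero. At almost every initial query, the one-step half-width is then $R$ for $P=I$. This is what it would be with no data.

### 3.1 Sign Conditions

A *sign condition* is a triple $(a,v,q)$, with $a\in\mathbb R^n$, $v\in\mathbb R^d$ and $q\ge1$, that declares $\partial_v^q(a\cdot r)\ge0$. Order one expresses monotonicity along lines, and order two expresses convexity along lines. Two opposite conditions express an equality.

**Theorem 2 (Sign conditions).** *A finite or infinite family $(a_j,v_j,q_j)$ is spike-free if and only if there are no nonzero $b\in\mathbb R^n$ and $\xi\in\mathbb R^d$ with*
$$(a_j\cdot b)(v_j\cdot\xi)=0\quad\text{for all }j.\tag{2}$$

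Condition (2) says that every ridge function $b\,g(\xi\cdot z)$ obeys the declaration. Ridges are therefore the only obstruction. The orders and the orientations of the signs play no role.

**Corollary 1 (Number of signs).** *Every spike-free family has at least $n+d-1$ sign conditions. A family of that size is spike-free if every $n$ of the $a_j$ and every $d$ of the $v_j$ are linearly independent.*

By comparison, signs of individual Jacobian entries suffice only when all $nd$ entries are covered.

**Example (Certification without pairwise information).** Let $n=d\ge2$. Declare $v_j^\top Dr\,v_j\le0$ along $2d-1$ directions in general position, which means three directions in the plane. This declaration is spike-free. Now let $y$ be a displacement parallel to no $v_j$, and let $c$ be any increment. For large $\lambda$, the matrix
$$M=\frac{cy^\top}{|y|^2}-\lambda\Big(I-\frac{yy^\top}{|y|^2}\Big)$$
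obeys the declaration and has $My=c$. Thus the signs place no restriction on a generic pair of points. Neither a pairwise test nor an intersection of per-sample bounds can use them, although (1) holds.

### 3.2 Jacobian Cones

For general cones, excluding ridges is not enough. Suppose $n=d\ge2$, as for a force that depends on velocity. Call a first-order declaration *frame-indifferent* if $QKQ^\top=K$ for every orthogonal $Q$.

**Theorem 3 (Frame-indifferent declarations).** *A frame-indifferent cone is spike-free if and only if it is contained in one of*
$$\{M+M^\top\preceq0\},\qquad\{M+M^\top\succeq0\},\qquad\{M=M^\top,\ \operatorname{tr}M=0\},\qquad\{M+M^\top\in\mathbb RI\}.$$

These are the dissipative, monotone, harmonic-gradient and conformal fields. Every strictly larger frame-indifferent cone than the dissipative one falls in case (B), however small the enlargement.

For arbitrary $n$, $d$ and $K$, the obstruction can be detected on spheres. We say that $K$ has a *logarithmic singularity* if, for some subspace $W\ne\{0\}$ of $\mathbb R^d$ and some $b\ne0$,
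$$\inf_\gamma\ \max_{\theta\in W,\ |\theta|=1}\operatorname{dist}\big(b\theta^\top+D\gamma(\theta),K\big)=0.\tag{3}$$
Here $\gamma$ ranges over smooth maps from the unit sphere of $W$ to $\mathbb R^n$. Its tangential derivative $D\gamma(\theta)$ is extended by zero on $\theta$ and on $W^\perp$. For fixed $W$ and $b$, (3) is a convex problem.

**Theorem 4 (General Jacobian cones).** *If $K$ has no logarithmic singularity, it is spike-free. If it has one, every closed convex cone whose interior contains $K\setminus\{0\}$ has a spike.*

The second statement is informative when $K$ is pointed, that is, contains no line. It does not decide $K$ itself in the boundary cases.

## 4 Method

Fix a spike-free declaration, its constant $C$, a spacing $h>0$, and an integer depth $m\ge1$. Call a query $z$ *covered* if $B(z,2mCh)\subseteq\Omega$ and the samples are $h$-dense in this ball.

For a covered query, let $\hat r(z)$ be the residual observed at a nearest sample. Define the observed oscillations and the envelope radius by
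$$\omega_j(z)=\max\{|\tilde r_i-\hat r(z)|:z_i\in B(z,2jCh)\},$$
$$w(z)=\bar\sigma+\max\Big\{2^{1-m}R,\ \ C\max_{1\le j\le m}2^{1-j}\big(\omega_j(z)+2\bar\sigma\big)\Big\}.\tag{4}$$

**Algorithm 1 (Certificate from a qualitative declaration).**

1. For $t=0,\dots,T-1$, abstain if some query in $X_t\times\{u_t\}$ is not covered. Otherwise set
$$X_{t+1}=\bigcup_{x\in X_t}B\big(f_0(x,u_t)+\hat r(x,u_t),\ w(x,u_t)\big).$$
2. Certify if every $PX_t$ avoids the unsafe set. Otherwise abstain.

We analyze these set operations exactly. Outer approximations preserve soundness and add their own width.

**Theorem 5 (Containment and width).** *At every covered query, $|r(z)-\hat r(z)|\le w(z)$ for all $r\in\mathfrak C$. Hence every completed tube is sound. If $r_\star\in\mathfrak C$ is $\Lambda$-Lipschitz, then*
$$w(z)\le\varepsilon:=5C\bar\sigma+3C^2\Lambda h+2^{1-m}R.$$
*Suppose also that $f_0+r_\star$ is $\Gamma$-Lipschitz in the state. Let $\mathcal R_t$ be the true reachable sets, and put $e_t=2\varepsilon\sum_{s<t}\Gamma^s$. If every query in $(\mathcal R_t\oplus B(0,e_t))\times\{u_t\}$ is covered for $t<T$, then propagation completes and*
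$$\mathcal R_t\subseteq X_t\subseteq\mathcal R_t\oplus B(0,e_t).$$

The certifier uses neither $\Lambda$ nor $\Gamma$. The term $\bar\sigma+\Lambda h$ has the order of the ForeReach envelope at distance $h$ from the data when the correct constant is supplied. The factor $C$ does not compound over the horizon. Overestimating $R$ by a factor $2^k$ is offset by $k$ further layers of samples.

The magnitude bound cannot be dropped in general. Holomorphic maps are spike-free, yet a complex polynomial can vanish at all samples and take any value at another point.

Theorem 1 obtains $C$ by compactness. For first-order signs it can be given explicitly.

**Proposition 1 (Explicit constant).** *Consider $J$ first-order sign conditions with unit vectors $a_j,v_j$, and suppose*
$$\kappa:=\min_{|b|=|\xi|=1}\Big(\frac1J\sum_j(a_j\cdot b)^2(v_j\cdot\xi)^2\Big)^{1/2}>0.$$
*Then (1) holds with $C=(10d/\kappa)^{4d+2}$.*

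This value makes the certifier explicit, but it is too large for practical use. Particular declarations admit much better constants, as the first benchmark shows.

## 5 Benchmark Systems

We check analytically that both benchmarks of Huang et al. admit spike-free declarations. We report no new simulations.

### 5.1 Point-Mass System

The position and velocity blocks of the residual are positive multiples of one acceleration, which depends only on the velocity $v$. Their supplement writes its Jacobian as
$$g\,\big(M+\lambda Mee^\top\big),\qquad M=\begin{pmatrix}-0.4&-0.3\\0.3&-0.4\end{pmatrix},\qquad e=v/|v|.$$
Here $g>0$ and $0\le\lambda\le s\ell'(s)/\ell(s)$, where $s$ is the regularized speed and $\ell(s)=0.14\log(1+\exp((s-0.9)/0.14))$.

Since $\ell'\le\ell/0.14$, we have $\lambda\le8$ for $s\le1.12$. Since $\ell'\le1$ and $\ell\ge s-0.9$, the same bound holds for larger $s$. In an orthonormal basis starting with $e$, the symmetric part of the Jacobian has negative diagonal and determinant
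$$g^2\big(0.16(1+\lambda)-0.0225\lambda^2\big)\ge0.$$
Both blocks are therefore dissipative in $v$. Together with independence of position and input, this is spike-free by Theorem 2.

For a fully dissipative map, the standard argument for monotone operators gives a small constant and needs no $R$. Suppose $B(z,3h)$ lies in the domain and the samples are $h$-dense in $B(z,2h)$. Given $c\neq r(z)$, pick a sample within $h$ of $z-2h(r(z)-c)/|r(z)-c|$. Then $z-z_i$ makes an angle of at most $30^\circ$ with $r(z)-c$. The inequality $(r(z)-r(z_i))\cdot(z-z_i)\le0$ gives
$$|r(z)-c|\le\tfrac{2}{\sqrt3}\max_{|z_i-z|\le3h}|r(z_i)-c|.$$

### 5.2 Dynamic-Bicycle System

Only the heading residual is nonzero, and it depends only on the speed $v$ and steering angle $\delta$. On the quadrant $v>0$, $0<\delta<0.48$, it is a negative multiple of $v\tan\delta$ times a nonnegative gate that is nondecreasing in both variables. Both partial derivatives are therefore nonpositive. With the structural zeros, this declaration is spike-free on that quadrant by Theorem 2.

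## 6 Related Work

**Structural information.** Set-membership and data-driven reachability methods extrapolate with supplied Lipschitz or Jacobian bounds (Milanese and Novara 2004; Jin et al. 2022; Djeumou et al. 2023; Huang et al. 2026). Order-preserving systems can instead be bounded by comparison with observations (Makdesi et al. 2023; Galarza-Jimenez et al. 2026). These methods start from a chosen declaration. We classify the declarations, and the example in Section 3.1 lies beyond pairwise comparison.

**Information limits.** Honest confidence intervals cannot adapt to unknown smoothness (Low 1997), but monotonicity and convexity restore adaptation (Dümbgen 2003). Datta et al. (2024) extend this to several variables. They assume a two-sided kernel bias inequality and verify it for scalar monotone and convex functions. The principle that shape can replace a smoothness constant comes from this literature. Our results determine which vector-valued derivative constraints have that effect under bounded noise.

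**Differential inequalities.** The absence of solutions to (2) is an ellipticity condition. It appears, with the count $n+d-1$, in coercive and Sobolev inequalities for directional derivatives (de Figueiredo 1963; Spector and Van Schaftingen 2019). For $a_j=v_j$ it is the complement property of real phase retrieval (Balan et al. 2006). The Sobolev inequalities bound integral norms by norms of derivatives, whereas here only signs are known and a pointwise bound must come from samples.

Supremum estimates for monotone maps are classical (Alberti and Ambrosio 1999). Guerra et al. (2021) study improved integrability under cone constraints. Logarithmic singularities also mark a threshold for scalar second-order cones (Harvey and Lawson 2018). Our blow-up and iteration steps are standard devices of elliptic regularity theory.

## 7 Conclusion

Given a crude magnitude bound and data surrounding the plan, any spike-free declaration can replace the supplied Lipschitz constant, at a constant-factor cost in envelope width. Every other convex-cone declaration leaves uncertainty comparable to the unused magnitude bound at almost every query, when the noise bounds hold strictly. The declaration itself remains an assumption, but the data now supply the slope. Practical constants for small families of signs, and the boundary cases of Theorem 4, remain open.

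## Appendix A: Proof of the Dichotomy

Weak convergence below means weak-* convergence in $L^\infty$.

**Lemma 1 (Flattening).** *Let $r_k\in\mathcal F(\mathbb B)$ be uniformly bounded and converge to zero weakly, but not locally uniformly. Then there are a proper subspace $V$, a vector $b\ne0$, and a uniformly bounded sequence $s_k\in\mathcal F(\mathbb B)$ such that:*

- *$s_k(0)\to b$;*
- *$s_k\to0$ locally uniformly on $\mathbb B\setminus V$;*
- *the restrictions of $Ds_k$ to $V$ are uniformly bounded.*

*In particular, the declaration has a spike.*

*Proof.* For a $d\times j$ matrix $E$ of rank $j$ with $z+E[0,1]^j\subset\mathbb B$, put
$$I_k(z,E)=\int_{[0,1]^j}r_k(z+Et)\,dt.$$
For $j=0$ this means $r_k(z)$. Call $j$ *bad* if $I_k(z_k,E)\not\to0$ for some such pair $(z,E)$ and some sequence $z_k\to z$.

The index $0$ is bad by hypothesis. The index $d$ is not bad, because the indicators of $z_k+E[0,1]^d$ converge in $L^1$. Take the largest bad $j$ and a subsequence along which $I_k(z_k,E)\to b\ne0$. Let $V$ be the range of $E$. For small $\eta>0$ and large $k$, define
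$$s_k(y)=\int_0^1I_k(z_k+\lambda\eta y,E)\,d\lambda,\qquad y\in\mathbb B.$$
These maps lie in $\mathcal F(\mathbb B)$, are uniformly bounded, and satisfy $s_k(0)\to b$. The derivative of $I_k(\cdot,E)$ along a column of $E$ is a difference of two averages of $r_k$. Hence $Ds_k|_V$ is uniformly bounded.

For $y\notin V$, we have $s_k(y)=I_k(z_k,[E\ \ \eta y])$. This tends to zero because $j+1$ is not bad. On the compact set
$$Q_l=\{y:|y|\le1-1/l,\ \operatorname{dist}(y,V)\ge1/l\},$$
bounded pointwise convergence implies convergence in the weak topology of $C(Q_l)$. By Mazur's lemma, some convex combination of the $s_k$ with $k\ge l$ has norm at most $1/l$ on $Q_l$. These combinations have all the stated properties. ∎

**Proof of Theorem 1(A).** Suppose (1) fails for every integer $C=k$. After translation and rescaling, we obtain maps $r_k$ and sets $S_k$ that are $1/k$-dense in $B(0,1)$, with
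$$\sup_{B(0,2)}|r_k|=1,\qquad|r_k(0)|>\tfrac12,\qquad\sup_{S_k}|r_k|<\tfrac1k.$$
Pass to a subsequence that converges weakly on $\mathbb B$ to some $r_\infty$.

Let $y\in\mathbb B$ be a Lebesgue point of $r_\infty$. Then $r_\infty(y+\cdot/l)\to r_\infty(y)$ in $L^1(\mathbb B)$. The weak-* topology is metrizable on bounded sets, so we can choose $k_l\ge l^2$ such that
$$r_{k_l}(y+\cdot/l)-r_\infty(y)\to0\quad\text{weakly}.$$
Since the declaration is spike-free, Lemma 1 makes this convergence locally uniform. Some point of $S_{k_l}$ lies within $1/k_l$ of $y$, and it corresponds to an argument of norm at most $1/l$. Evaluating there gives $r_\infty(y)=0$.

Thus $r_k\to0$ weakly. Lemma 1 now gives $r_k(0)\to0$, a contradiction. ∎

**Lemma 2 (Full amplitude).** *If there is a spike with normal $\xi$, there is one with the same normal, with $|s_k|\le1$, and with a unit peak.*

*Proof.* Pass to a subsequence for which $\mu(\rho)=\lim_k\max_{B(0,\rho)}|s_k|$ exists at every rational $\rho\in(0,1)$. The function $\mu$ is positive, nondecreasing and bounded. For each $l$ there are therefore rationals $\rho<\rho'$ with $\mu(\rho)>(1-1/l)\mu(\rho')$.

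Let $y_k$ maximize $|s_k|$ on $B(0,\rho)$. Then $\xi\cdot y_k\to0$, because $s_k\to0$ locally uniformly off $\xi^\perp$. For large $k$, the map
$$y\longmapsto\frac{s_k(y_k+(\rho'-\rho)y)}{\max_{B(0,\rho')}|s_k|}$$
has norm at most $1$ on $\mathbb B$, more than $1-1/l$ at the origin, and at most $1/l$ where $|\xi\cdot y|\ge1/l$. Choose one such map for each $l$, and pass to a subsequence whose values at the origin converge. ∎

**Proof of Theorem 1(B).** Take the spike of Lemma 2, with unit normal $\xi$ and unit peak $b$. Denote the baseline states and queries by $x_t^0$ and $z_t^0$. Fix $D>\operatorname{diam}\Omega$, and choose $\eta>0$ such that
$$B(z_\tau^0,\eta)\subset\Omega,\qquad|\xi\cdot(z_i-z_\tau^0)|>3\eta\quad\text{for all }i.$$
For $c\in B(z_\tau^0,\eta)$, set
$$r_{k,c}(z)=r_0(z)+\Delta\,s_k\big((z-c)/D\big).$$
This map lies in $\mathcal F(\Omega)$ and has norm at most $R$. It converges to $r_0$ uniformly in $c$ and in $z\in\Omega$ with $|\xi\cdot(z-z_\tau^0)|\ge2\eta$.

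That region contains every sample. Since the noise bounds are strict, $r_{k,c}\in\mathfrak C$ for large $k$. The region also contains neighborhoods of $z_0^0,\dots,z_{\tau-1}^0$, because each of these queries lies on a hyperplane $z_i+\xi^\perp$.

The spike is narrow, so its center must be aligned with the perturbed rollout. Let $\Phi_k(c)$ be the query at time $\tau$ under $r_{k,c}$. By induction on time, $\Phi_k$ is well defined and continuous for large $k$, and it converges uniformly to $z_\tau^0$. Brouwer's theorem gives fixed points $c_k=\Phi_k(c_k)$ in $B(z_\tau^0,\eta)$, and $c_k\to z_\tau^0$. The next state under $r_{k,c_k}$ is
$$f_0(c_k)+r_0(c_k)+\Delta s_k(0)\longrightarrow x_{\tau+1}^0+\Delta b.$$
A sound slice contains these states and $x_{\tau+1}^0$, which proves the bound. For a first-order declaration, $-s_k(-y)$ is a spike with peak $-b$, which doubles it. ∎

## Appendix B: Proofs of the Classification Results

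**Proof of Theorem 2.** If (2) holds, then $s_k(y)=b\exp(-k(\xi\cdot y)^2)$ is a spike.

Conversely, take a spike with peak $b$ and normal $\xi$, and an index $j$ with $v_j\cdot\xi\ne0$. The functions $g_k(t)=a_j\cdot s_k(tv_j)$ have nonnegative divided differences of order $q=q_j$. They tend to $a_j\cdot b$ at $t=0$ and to zero at all small $t\neq0$. For small distinct nodes $0,t_1,\dots,t_q$, passing to the limit gives
$$\frac{a_j\cdot b}{\prod_{l=1}^q(-t_l)}\ge0.$$
First take all $t_l$ negative, and then take exactly one positive. The denominator changes sign, so $a_j\cdot b=0$. This proves (2). ∎

**Proof of Corollary 1.** With at most $n+d-2$ conditions, choose $b\ne0$ orthogonal to the first $n-1$ vectors $a_j$, and $\xi\ne0$ orthogonal to the remaining $v_j$. Then (2) holds. Under the independence assumption, a nonzero $b$ annihilates at most $n-1$ terms and a nonzero $\xi$ at most $d-1$. One of the $n+d-1$ terms therefore survives. ∎

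**Proof of Theorem 3.**

*Sufficiency.* The first two cones are given by the sign conditions $(\mp v,v,1)$ for all $v$, so Theorem 2 applies. Maps with Jacobian in the third cone are harmonic. Maps with Jacobian in the fourth are holomorphic if $d=2$. If $d\ge3$, they are polynomials of degree at most two, by the classical description of conformal Killing fields. In these cases bounded families are locally equicontinuous, which excludes spikes.

*Necessity, traceless case.* Let $K$ lie in none of the four cones, and suppose first that the trace vanishes on $K$. For $M\in K$, the Haar average of $QMQ^\top$ is zero. Every linear functional that is nonnegative on $K$ therefore vanishes on $K$, so $K$ is a subspace.

The traceless symmetric matrices and the skew matrices are irreducible under $O(d)$ and have different dimensions. Since $K$ is contained in neither, it is their sum. It then contains $\pm e_1e_2^\top$ and admits a ridge spike.

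*Necessity, remaining case.* Otherwise, after replacing $K$ by $-K$ if necessary, averaging gives $I\in K$. We claim that some $M\in K$ and some unit $v$ satisfy
$$\operatorname{tr}M\ge0,\qquad v^\top Mv<0.$$
If $-I\in K$, take the traceless part of an element outside the fourth cone. If $-I\notin K$, averaging shows that the trace is nonnegative on $K$, and any element outside the second cone works.

Average $M$ over the orthogonal maps that fix $v$. The result is $\alpha vv^\top+\beta(I-vv^\top)\in K$ with $\alpha<0<\beta$. Put $p=1-\alpha/\beta>1$. By invariance and convexity, $I-p'vv^\top\in K$ for all unit $v$ and all $0\le p'\le p$. The map $g(y)=y(1+|y|^2)^{-p/2}$ has
$$Dg(y)=(1+|y|^2)^{-p/2}\Big(I-\frac{p\,yy^\top}{1+|y|^2}\Big)\in K.$$
It is bounded and vanishes at infinity, so $s_k(y)=g(e_1+ky)$ is a spike. ∎

**Proof of Theorem 4.**

*A spike gives a singularity.* A spike satisfies the hypotheses of Lemma 1. Take the resulting $V$, $b$ and $s_k$, and set $W=V^\perp$. Choose $\eta_k\in(0,1)$ such that $|s_k(y)-s_k(0)|\le1/k$ for $|y|\le\eta_k$, and define
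$$G_k(y)=\int_{\eta_k}^1s_k(\lambda y)\,\frac{d\lambda}{\lambda}.$$
Fix $\rho\in(0,1)$. For unit $\theta\in W$, the matrix $M=\rho\,DG_k(\rho\theta)$ lies in $K$ and has three properties:

- $M\theta=s_k(\rho\theta)-s_k(\eta_k\rho\theta)$, which tends to $-b$ uniformly in $\theta$.
- On $W\cap\theta^\perp$, it equals the tangential derivative of $\gamma(\theta)=G_k(\rho\theta)$.
- On $V$, its norm is $O(\rho)$, uniformly in $k$ and $\theta$.

Letting $k\to\infty$ and then $\rho\to0$ proves (3) with $-b$.

*A singularity gives a spike in every enlargement.* Let $K'$ be a closed convex cone whose interior contains $K\setminus\{0\}$. By compactness, there is $\epsilon>0$ such that $\operatorname{dist}(M,K)\le\epsilon|M|$ implies $M\in K'$. Since $|b\theta^\top+D\gamma(\theta)|\ge|b|$, (3) gives a map $\gamma$ with $b\theta^\top+D\gamma(\theta)\in K'$ for all unit $\theta\in W$.

If $\dim W=1$, then $\pm b\theta^\top\in K'$, which gives a ridge spike. If $\dim W\ge2$, let $\Pi$ be the orthogonal projection onto $W$, and put
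$$g(y)=b\log|\Pi y|+\gamma(\Pi y/|\Pi y|).$$
Then $g\in W^{1,1}_{\rm loc}$ and $Dg\in K'$ almost everywhere. Mollify $g$ at scale $1/k$ and divide by $\log k$. The resulting maps have Jacobians in $K'$ and are uniformly bounded on $\mathbb B$. They tend to $-b$ at the origin and to zero locally uniformly off $W^\perp$. ∎

## Appendix C: Proofs for the Certifier

**Proof of Theorem 5.**

*Envelope.* Fix $r\in\mathfrak C$ and a covered query $z$. Let $c$ be the value of $r$ at the selected nearest sample, and put $M_j=\sup_{B(z,2jCh)}|r-c|$. At every sample in that ball, $|r(z_i)-c|\le\omega_j(z)+2\bar\sigma$. Applying (1) to $r-c$ at each point of $B(z,2(j-1)Ch)$ gives
$$M_{j-1}\le\max\{M_j/2,\ C(\omega_j(z)+2\bar\sigma)\},\qquad1\le j\le m.$$
Iterate this inequality, and use $M_m\le2R$ and $|c-\hat r(z)|\le\bar\sigma$. The result is $|r(z)-\hat r(z)|\le w(z)$. Soundness follows by induction on time.

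*Width.* If $r_\star$ is $\Lambda$-Lipschitz, then
$$\omega_j(z)\le2\bar\sigma+\Lambda(2jC+1)h\le2\bar\sigma+3jC\Lambda h.$$
Since $j2^{1-j}\le1$, (4) gives $w(z)\le\varepsilon$.

Suppose $X_t\subseteq\mathcal R_t\oplus B(0,e_t)$. Then its queries are covered. Each point of $X_{t+1}$ is within $2\varepsilon$ of the true successor of some $x\in X_t$. It is therefore within $2\varepsilon+\Gamma e_t=e_{t+1}$ of a point of $\mathcal R_{t+1}$. ∎

**Proof of Proposition 1.** Put $A=(2d/\kappa)^d$, and write $\operatorname{avg}$ for a mean with respect to volume.

*Step 1: a mean-value inequality.* We show that
$$|r(z)|\le A\operatorname*{avg}_{B(z,\rho)}|r|.\tag{5}$$
Assume $r(z)\neq0$. Starting from the point $z$, whose zero-dimensional volume is one, we build a parallelepiped one dimension at a time.

Let $b\neq0$ be the mean of $r$ over the current parallelepiped, and let $\xi$ be a unit vector orthogonal to its edges. Choose $j$ with $|a_j\cdot b||v_j\cdot\xi|\ge\kappa|b|$. Add the edge $\pm(\rho/d)v_j$, with the sign of $a_j\cdot b$. By the sign condition, the new mean has norm at least $|a_j\cdot b|$. The volume is multiplied by at least $(\rho/d)|v_j\cdot\xi|$. Hence the norm of the integral is multiplied by at least $\kappa\rho/d$.

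After $d$ steps, the parallelepiped lies in $B(z,\rho)$, so
$$(\kappa\rho/d)^d|r(z)|\le\int_{B(z,\rho)}|r|.$$
This gives (5), because the ball has volume at most $(2\rho)^d$.

*Step 2: a translation estimate.* Normalize (1) so that $z=0$, $Ch=1$ and $\sup_{B(0,2)}|r|=1$. Let $\nu$ be the volume of $B(0,2)$. Take a smooth cutoff $0\le\chi\le1$, supported in $B(0,2)$ and equal to one on $B(0,1)$, with $|\nabla\chi|\le2$. Put $g=\chi r$. The sign condition and integration by parts give
$$\|\partial_{v_j}(a_j\cdot g)\|_1\le\int\chi\,\partial_{v_j}(a_j\cdot r)+\int|\nabla\chi|\le4\nu.$$
Since $|g|\le1$, it follows that $\|a_j\cdot(g(\cdot+tv_j)-g)\|_2^2\le8t\nu$ for $t\ge0$.

Apply Plancherel's theorem, and average over $t\in[0,\eta]$ and over $j$. Use
$$2\Big(1-\frac{\sin x}{x}\Big)\ge\tfrac14\min(1,x^2),\qquad\min(1,\eta^2(v_j\cdot\zeta)^2)\ge\frac{(v_j\cdot\zeta)^2}{|\zeta|^2}\min(1,\eta^2|\zeta|^2).$$
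The definition of $\kappa$, applied to the real and imaginary parts of $\hat g$, yields
$$\frac{\kappa^2}{4}\int\min(1,\eta^2|\zeta|^2)\,|\hat g(\zeta)|^2\,d\zeta\le4\eta\nu.$$
Thus $\|g(\cdot+e)-g\|_2^2\le64\eta\nu/\kappa^2$ for $|e|\le\eta$. Take $\eta=2h\le\frac12$. The ball $B(0,\frac12)$ has volume $4^{-d}\nu$, so the Cauchy–Schwarz inequality gives
$$\operatorname*{avg}_{y\in B(0,1/2)}|r(y+e)-r(y)|\le12\cdot2^d\sqrt h/\kappa,\qquad|e|\le2h.\tag{6}$$

*Step 3: sampling.* For $y\in B(0,\frac12)$, choose $y'\in S$ within $h$ of $y$. Apply (5) to $r-r(y)$ on $B(y',h)\subseteq B(y,2h)$. This gives
$$|r(y)|\le\sup_S|r|+2^dA\operatorname*{avg}_{|e|\le2h}|r(y+e)-r(y)|.$$
Average over $y$, use (6), and apply (5) at the origin:
$$|r(0)|\le A\sup_S|r|+12\cdot4^dA^2\sqrt h/\kappa.$$
For $h=(\kappa/10d)^{4d+2}$, the last term equals $\frac{12}{10d}(2/5)^{2d}<\frac14$. Hence $|r(0)|\le\max\{\frac12,\,2A\sup_S|r|\}$. Since $2A\le C$, this proves (1). ∎
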